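# Breakdown points of the roots of regression-scale estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy regression-scale estimator owes its high breakdown point to global minimization. We ask how many outlying responses can be withstood by *all* roots of a system of estimating equations. The $p$ regression equations are sums of continuous scalar scores multiplied by fixed vectors, and $q$ arbitrary continuous equations determine the nuisance parameters. The system is assumed to have nonzero Brouwer degree at the uncontaminated data, as it does when it has a single, nondegenerate root there. If the nuisance parameters enter the scores only through a scale, the roots are never more robust than the best weighted $\ell_1$ estimator based on the same vectors. In general, for every $\epsilon>\epsilon_0=0.2390\ldots$ there is $c>0$ such that, for every design and $q+1\le cp$, a fraction $\epsilon$ of outliers drives some root out of every compact set. The constant $\epsilon_0$ is sharp, and the bound fails for $q=p$.

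**Key Words.** Breakdown point, estimating equations, multiple roots, Cauchy maximum likelihood, nuisance parameters, $\ell_1$ regression, Brouwer degree.

## 1. Introduction

Let the observations $y\in\mathbb R^N$ follow the linear model
$$y=X\beta+e,$$
where $X=(x_1,\dots,x_N)^\top$ is a fixed design of rank $p<N$. Outliers may occur in the responses only. With $\mathcal N(X):=\max_{\beta\ne0}\#\{n:x_n^\top\beta=0\}$, no regression equivariant estimator has a breakdown point above
$$\frac1N\left\lfloor\frac{N-\mathcal N(X)+1}{2}\right\rfloor \tag{1.1}$$
(Müller 1995). Mizera and Müller (2002) showed that the suitably tuned Cauchy estimator of regression and scale reaches this value.

In the location model, the Cauchy estimator has a second virtue. Its likelihood equation can have spurious roots when the scale is known (Reeds 1985), but estimating the scale removes them (Copas 1975). Any solution of the equations is then highly robust. In regression, uniqueness is lost (Gabrielsen 1982), and Mizera and Müller close with the warning that arbitrary roots may behave much worse than the global minimizer. It is natural to ask whether this can be repaired by other scores, by weights or instruments, by further nuisance parameters, or by a better design.

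The existing theory concerns mainly monotone scores and known scale. Bounded monotone scores behave like the $\ell_1$ estimator, whose breakdown point is an explicit function of the design (He et al. 1990, Ellis and Morgenthaler 1992, Mizera and Müller 1999) and can be raised by weighting (Giloni et al. 2006). For Gaussian designs with large $N/p$, it approaches
$$\epsilon_0:=P\bigl(|\xi|>\sqrt{2\log2}\bigr)=0.2390\ldots,\qquad \xi\sim N(0,1)$$
(Dwork et al. 2007, Karmalkar and Price 2019). For arbitrary designs with $p\ge2$ and large $N/p$, the best upper bound known to us, even for the $\ell_1$ estimator, is about $1/3$. It goes back to work of McMullen and Shephard (1968) on polytopes. Other known limits address different questions: those of Maronna et al. (1979) use outliers in the regressors, and those of Diakonikolas et al. (2026) concern the error rates of restricted classes of algorithms.

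We show that none of the proposed repairs succeeds, unless the number of nuisance parameters is of order $p$. Section 2 introduces the equations, which are sums of scalar scores multiplied by fixed vectors, and a solvability condition that is assumed in all our upper bounds. Section 3 treats scores of standardized residuals. There the optimal breakdown point of the roots is found design by design. It is at most $1/3+2/N$ whenever $p\ge2$, and at most $1/(p+1)+2/N$ for M-estimating equations in polynomial regression. Section 4 contains the main result: with arbitrary continuous scores and $o(p)$ nuisance parameters, some root breaks down at $\epsilon_0+o(1)$ as $p\to\infty$, uniformly over all designs and sample sizes. Section 5 concludes.

## 2. Estimating equations and their roots

Let $\theta\in\mathbb R^q$, $q\ge0$, be a nuisance parameter. A scale $\sigma$ is represented by $\log\sigma$. Writing $r=y-X\beta$, we consider the system
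$$\Psi(r,\theta):=\sum_{n=1}^N\psi_n(r_n,\theta)\,z_n=0,\qquad G(r,\theta)=0. \tag{2.1}$$
Here $\psi_n:\mathbb R\times\mathbb R^q\to\mathbb R$ and $G:\mathbb R^N\times\mathbb R^q\to\mathbb R^q$ are continuous, and $Z=(z_1,\dots,z_N)^\top\in\mathbb R^{N\times p}$. All of these may depend on the whole design. The scores need not be odd, monotone or bounded, and $G$ need not be a sum over observations.

The form (2.1) covers the equations of M-, GM- and S-estimators with continuous scores, and their instrumental variable versions. It also covers the stationarity equations of every criterion $\sum_n\rho_n(y_n-x_n^\top\beta,\theta)$ with continuously differentiable $\rho_n$. Thus $\theta$ may describe tails, skewness or heteroscedasticity in a likelihood with independent errors. The Cauchy equations with tuning constant $K>0$ are
$$\sum_{n=1}^N\frac{r_n/\sigma}{1+(r_n/\sigma)^2}\,x_n=0, \tag{2.2}$$
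$$G_K(r,\sigma):=\sum_{n=1}^N\frac{r_n^2}{\sigma^2+r_n^2}-\frac K2=0. \tag{2.3}$$

Let $\mathcal R(y)\subset\mathbb R^{p+q}$ be the set of roots $(\beta,\theta)$ of (2.1). Let $B(y,M)$ be the set of vectors that differ from $y$ in at most $M$ coordinates, and put $\mathcal N(y,X):=\max_\beta\#\{n:y_n=x_n^\top\beta\}$.

**Definition 1** (Root breakdown point). The root breakdown point of (2.1) at $y$ is
$$\epsilon^{R}:=\frac1N\min\Bigl\{M:\ \bigcup_{\bar y\in B(y,M)}\mathcal R(\bar y)\ \text{is unbounded}\Bigr\}.$$

For $\theta=\log\sigma$, this counts both explosion and implosion, as in Mizera and Müller (2002). If an estimator is always the only root, then $\epsilon^R$ is its breakdown point. A system without roots never breaks down, so some solvability condition is needed.

**Definition 2** (Regular system). The system (2.1) is *regular at $y$* if $\mathcal R(y)$ is bounded and the map $(\beta,\theta)\mapsto(\Psi,G)(y-X\beta,\theta)$ has nonzero Brouwer degree on the open balls containing $\mathcal R(y)$.

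The condition involves only the uncontaminated data. It holds if there is a single root and the Jacobian at that root is nonsingular. It also holds, whenever $\mathcal R(y)$ is bounded, for the stationarity equations of a continuously differentiable criterion that tends to infinity with $\|(\beta,\theta)\|$, because such a gradient has degree one (Amann 1982). If $\mathcal R(y)$ is unbounded, then $\epsilon^R=0$ and our upper bounds are trivially true.

In particular, the bounds apply to (2.2)–(2.3) when
$$\max\{\mathcal N(X),\mathcal N(y,X)\}<N-K/2. \tag{2.4}$$
Up to nonvanishing factors, these are the stationarity equations of the tuned Cauchy criterion. Under (2.4) that criterion tends to infinity, by the proof of Theorem 1(i) of Mizera and Müller (2002).

Our basic device is to let the outliers depend on the parameter at which the equations are evaluated.

**Proposition 1** (Escape of a root). *Let (2.1) be regular at $y$, and let $\Omega$ be an open ball containing $\mathcal R(y)$. Let $L$ bound all $|y_n-x_n^\top\beta|$ on $\overline\Omega$. Suppose that for every $\eta>0$ there are continuous maps $\bar r:\overline\Omega\to[-L,L]^N$ and $u:\overline\Omega\to\mathbb R^p$ such that, at every $(\beta,\theta)\in\overline\Omega$,*
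$$\bar r\in B(y-X\beta,M),\qquad \|u\|=1,\qquad u^\top\Psi(\bar r,\theta)\ge-\eta. \tag{2.5}$$
*Then $\mathcal R(\bar y)$ meets $\partial\Omega$ for some $\bar y\in B(y,M)$.*

*Proof.* The triples $(\beta,\theta,r)$ with $(\beta,\theta)\in\partial\Omega$ and $r\in[-L,L]^N\cap B(y-X\beta,M)$ form a compact set. If $(\Psi,G)(r,\theta)$ vanishes at one of them, take $\bar y=X\beta+r$.

Otherwise its norm exceeds $2\eta$ on this set, for some $\eta>0$. Take the corresponding $\bar r$ and $u$, and consider
$$(\Psi,G)\bigl((1-s)(y-X\beta)+s\bar r,\ \theta\bigr)+2s\eta\,(u,0),\qquad 0\le s\le1 .$$
This homotopy has no zero on $\partial\Omega$. At $s=0$ its degree is nonzero. At $s=1$ its inner product with $(u,0)$ is at least $\eta$ throughout $\overline\Omega$, so it has no zero and its degree vanishes. This is a contradiction. □

If the hypothesis holds for all sufficiently large balls centered at the origin, then $\epsilon^R\le M/N$.

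## 3. Breakdown points with unknown scale

For weights $w\in[0,\infty)^N$, put
$$\epsilon_1(w,Z):=\frac1N\min\Bigl\{\#S:\ \sum_{n\in S}w_n|z_n^\top u|\ge\sum_{n\notin S}w_n|z_n^\top u|\ \text{ for some }u\ne0\Bigr\},$$
and let $\epsilon_1(Z):=\max_w\epsilon_1(w,Z)$. The number $\epsilon_1(w,X)$ is the breakdown point of the weighted $\ell_1$ estimator; see Mizera and Müller (1999) and Giloni et al. (2006).

We first record what the Cauchy scale equation achieves on its own. The argument is that of Mizera and Müller (2002).

**Proposition 2** (The scale equation). *Let $M<\min\{K/2,\ N-K/2-\mathcal N(y,X)\}$.*

*(i) If $\bar y\in B(y,M)$ and $G_K(\bar y-X\beta,\sigma)\ge0$, then $\sigma^2\le\|y-X\beta\|^2/(K/2-M)$.*

*(ii) For every $R$ there is $\sigma_0>0$ such that $G_K(\bar y-X\beta,\sigma)>0$ whenever $\bar y\in B(y,M)$, $\|\beta\|\le R$ and $\sigma\le\sigma_0$.*

*Proof.* The sum in (2.3) is at most $M+\|y-X\beta\|^2/\sigma^2$, which gives (i). If (ii) fails, there is a sequence with $G_K\le0$, $\beta_k\to\beta$, $\sigma_k\to0$ and a fixed set of altered coordinates. At least $N-M-\mathcal N(y,X)>K/2$ terms of the sum then tend to one, a contradiction. □

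**Theorem 3** (Optimal root breakdown point).

*(i) Let (2.1) be regular at $y$, with scores of the form $\psi_n(r_n/\sigma(\theta))$ for a continuous positive function $\sigma$. Then*
$$\epsilon^R\le\epsilon_1(Z).$$
*If $\psi_1=\dots=\psi_N$, then $\epsilon^R\le\epsilon_1(\mathbf 1,Z)$.*

*(ii) Let $\epsilon_1(X)=\epsilon_1(w,X)=(M+1)/N$. For sufficiently large $\lambda$, depending only on $X$ and $w$, the system*
$$\sum_{n=1}^N w_n\tanh(\lambda r_n/\sigma)\,x_n=0 \tag{3.1}$$
*with $\sigma=1$ is regular at every $y$ and has $\epsilon^R=\epsilon_1(X)$. If $2M<N-\mathcal N(y,X)$, the same holds at $y$ when $\sigma$ is estimated by (2.3) with $K=2M+1$.*

*Proof.* **(i)** Fix a ball $\Omega\supset\mathcal R(y)$, and let $L'$ bound all $|y_n-x_n^\top\beta|/\sigma(\theta)$ on $\overline\Omega$. Let $m_n+c_n$ and $m_n-c_n$ be the maximum and minimum of $\psi_n$ on $[-L',L']$, attained at $t_n^+$ and $t_n^-$. Take a set $S$ and a unit vector $u$ realizing $\epsilon_1(c,Z)$. Changing the sign of $u$ if necessary, we have $\sum_nm_nz_n^\top u\ge0$.

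For $n\in S$, put $\bar r_n=\sigma(\theta)t_n^+$ if $z_n^\top u\ge0$, and $\bar r_n=\sigma(\theta)t_n^-$ otherwise. For $n\notin S$, put $\bar r_n=y_n-x_n^\top\beta$. Then
$$u^\top\Psi(\bar r,\theta)\ge\sum_nm_nz_n^\top u+\sum_{n\in S}c_n|z_n^\top u|-\sum_{n\notin S}c_n|z_n^\top u|\ge0 .$$
Proposition 1 applies with $L=L'\max_{\overline\Omega}\sigma$ and $M=\#S\le N\epsilon_1(Z)$. If the scores coincide, so do the $c_n$, and $\#S\le N\epsilon_1(\mathbf 1,Z)$.

**(ii)** Let $b=1/(\sqrt2\,\|X\|)$. As $\lambda\to\infty$, $t\tanh(\lambda bt)\to|t|$ uniformly in $t$. By the definition of $M$ and compactness of the sphere, for large $\lambda$ we have
$$\sum_{n\in S}w_n|x_n^\top v|-\sum_{n\notin S}w_n|x_n^\top v|\tanh(\lambda b|x_n^\top v|)<0 \tag{3.2}$$
for all unit vectors $v$ and all $S$ with $\#S\le M$.

We claim that there is $R$ such that $\beta^\top\Psi<0$ whenever $\bar y\in B(y,M)$, $\|\beta\|\ge R$, and the scale equation, if present, holds. Otherwise there is a sequence with $\|\beta_k\|\to\infty$, $\beta_k/\|\beta_k\|\to v$, a fixed set $S$ of altered coordinates, and $\beta_k^\top\Psi\ge0$. Since $\Psi$ is bounded, $\liminf v^\top\Psi\ge0$. On the other hand, $\liminf\|\beta_k\|/\sigma_k\ge b$, trivially for $\sigma=1$ and by Proposition 2(i) otherwise. Hence $\limsup v^\top\Psi$ is at most the left side of (3.2). This contradiction proves the claim.

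The claim and Proposition 2 show that the roots are bounded uniformly over $B(y,M)$. To compute the degree at $y$, use the domain $\{\|\beta\|<R,\ |\theta|<T\}$, where $\theta=\log\sigma$. For large $T$ it contains all roots, with $G_K>0$ at $\theta=-T$ and $G_K<0$ at $\theta=T$. Deform $\Psi$ linearly into $-\beta$, and then $G_K$ linearly into $-\theta$. No zero appears on the boundary, so the degree is $\pm1$. For $\sigma=1$, only the first deformation is needed. Part (i) now gives $\epsilon^R=\epsilon_1(X)$. □

The next bounds combine Theorem 3 with known facts about $\ell_1$ norms; see McMullen and Shephard (1968) and Benyamini et al. (2012). We include the short argument.

**Corollary 4.** *Under the assumptions of Theorem 3(i), $\epsilon^R\le1/3+2/N$ whenever $p\ge2$. If $z_n=x_n=(1,t_n,\dots,t_n^{p-1})^\top$, then*
$$\epsilon^R\le\frac1{p+1}+\frac2N .$$

*Proof.* Consider the polynomial case, with $t_1\le\dots\le t_N$ and any weights. Define step functions on $[0,N]$ by $w(s)=w_n$ and $t(s)=t_n$ for $n-1<s\le n$, with $t(0)=t_1$. By the theorem of Hobby and Rice (1965), there are $0=s_0\le s_1\le\dots\le s_{p+1}=N$ such that
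$$\sum_{l=0}^p(-1)^l\int_{s_l}^{s_{l+1}}w(s)P(t(s))\,ds=0$$
for every polynomial $P$ of degree less than $p$.

Let $I=[s_j,s_{j+1}]$ be the shortest interval. Take $P(t)=\prod_i(t-t(s_i))$, with $i$ ranging over $\{1,\dots,p\}\setminus\{j,j+1\}$. The signed integrands $(-1)^lwP$ on the intervals other than $I$ are either all nonnegative or all nonpositive. Therefore $\int_{I^c}w|P|\le\int_Iw|P|$. At most $N/(p+1)+2$ of the intervals $(n-1,n)$ meet $I$, and their indices form the required set $S$.

For general $Z$, restrict $u$ to a plane. In suitable coordinates on that plane, $|z_n^\top u|=w_n'|u_1+u_2t_n|$ with $w_n'\ge0$. This is the polynomial case with $p=2$. □

Under (2.4), the roots of the Cauchy equations are thus never more robust than the ordinary $\ell_1$ estimator. Consider, for example, polynomial regression with fixed $p\ge2$, distinct $t_n$, generic $y$, $K=N$ and large $N$. The global minimizer withstands almost $N/2$ outliers, while $N/(p+1)+2$ outliers suffice to produce arbitrarily remote roots. By Proposition 2, the regression parameter itself escapes.

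## 4. Breakdown points with general nuisance parameters

For general scores, the ranges $c_n$ depend on $\theta$. The equations can then reweight the observations in response to the outliers, and a single direction $u$ no longer suffices. We shall see that for each fixed $\theta$ a suitable Gaussian direction works with high probability. Proposition 1, however, needs a direction that works for every $\theta$ and varies continuously, and we have no control over how fast the scores vary with $\theta$.

The next two propositions supply this direction, at a cost that depends on $\theta$ only through its dimension. The phenomenon is akin to the waist inequality of Gromov (2003). The use of small steps along extreme eigenvectors of a Hessian is borrowed from Subag (2021).

Throughout, $Q\subset\mathbb R^q$ is a compact cube, reduced to a point if $q=0$. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_p$, and $\gamma$ is a standard normal vector in $\mathbb R^p$.

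**Proposition 5** (Continuous approximate eigenvectors). *Let $A(\theta)$, $\theta\in Q$, be a continuous family of symmetric $p\times p$ matrices, with $q<p$. For every $\eta>0$ there is a continuous family of unit vectors $e(\theta)$ such that*
$$e^\top Ae\le\lambda_{q+1}(A)+\eta\quad\text{on }Q .$$

*Proof.* By uniform approximation, we may assume that $A$ is Lipschitz. Let $\Pi(\theta)$ be the positive part of the matrix $(\lambda_{q+1}(A)+\eta)I-A$. Then $\Pi$ is Lipschitz in $\theta$ and has at least $q+1$ eigenvalues not smaller than $\eta$. Every unit vector in its range satisfies the required inequality.

Take a $\rho$-net of $Q$ with $O(\rho^{-q})$ points. If $\|v\|\le1$ and $\Pi(\theta)v=0$ for some $\theta$, then $\|\Pi(\theta')v\|=O(\rho)$ at a point $\theta'$ of the net. For each $\theta'$, this confines $v$ to a set of volume $O(\rho^{q+1})$. Letting $\rho\to0$ shows that such $v$ form a null set. For any other $v$ in the unit ball, put $e=\Pi v/\|\Pi v\|$. □

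**Proposition 6** (Continuous substitute for a Gaussian vector). *Let $J(\theta,u)$ and its $u$-derivatives up to order three be bounded and continuous on $Q\times\mathbb R^p$, with $\|\nabla_u^2J\|\le\Lambda$ in operator norm. Let $C(\theta)$ be a continuous family of nonnegative definite $p\times p$ matrices of rank at most $s$. Suppose that $d:=q+s+1<p$. Then for every $\kappa>0$ there is a continuous $u:Q\to\mathbb R^p$ such that, for all $\theta\in Q$,*
$$J(\theta,u(\theta))\le E\,J(\theta,\gamma)+d\Lambda+\kappa,\qquad u(\theta)^\top C(\theta)u(\theta)\le\kappa^2 .$$

*Proof.* For a large integer $k$, put
$$V_i(\theta,u):=E\,J\bigl(\theta,u+\sqrt{1-i/k}\,\gamma\bigr),\qquad i=0,\dots,k .$$
These functions inherit the continuity and the derivative bounds of $J$. Moreover, $V_i(\theta,u)=E\,V_{i+1}(\theta,u+\gamma/\sqrt k)$.

We construct continuous maps $u_0=0,u_1,\dots,u_k$. Given $u_i$, let $v(\theta)$ and $H(\theta)$ be the gradient and Hessian of $V_{i+1}(\theta,\cdot)$ at $u_i(\theta)$. Apply Proposition 5 with $\eta=1/k$ to
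$$A=H+(2\Lambda+1)k^2\,(C+vv^\top).$$
The added matrix has rank at most $s+1$, so $\lambda_{q+1}(A)\le\lambda_{d+1}(H)$ by Weyl's inequality. The resulting unit vectors $e(\theta)$ therefore satisfy
$$e^\top He\le\lambda_{d+1}(H)+\frac1k,\qquad e^\top Ce+(v^\top e)^2\le\frac1{k^2}. \tag{4.1}$$
Set $u_{i+1}=u_i+\sqrt{p/k}\,e$. Two Taylor expansions of $V_{i+1}$ at $u_i$ give
$$V_{i+1}(\theta,u_{i+1})-V_i(\theta,u_i)=\sqrt{p/k}\;v^\top e+\frac{p\,e^\top He-\operatorname{tr}H}{2k}+O(k^{-3/2}),$$
where the implied constant depends only on $J$ and $p$. Also,
$$\operatorname{tr}H\ge(p-d)\lambda_{d+1}(H)-d\Lambda\ge p\,\lambda_{d+1}(H)-2d\Lambda .$$
By (4.1), each increment is at most $d\Lambda/k+O(k^{-3/2})$. Summing over $i$ yields
$$J(\theta,u_k)\le E\,J(\theta,\gamma)+d\Lambda+O(k^{-1/2}).$$
Finally, (4.1) and the triangle inequality give $\|C^{1/2}u_k\|\le\sqrt{p/k}$. Take $u=u_k$ with $k$ large. □

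**Theorem 7** (Universal bound). *For every $\epsilon>\epsilon_0$ there is $c>0$, depending only on $\epsilon$, with the following property. Let $q+1\le cp$, let $X$ be any design with $N>p$, and let (2.1) be regular at $y$. Then*
$$\epsilon^R\le\epsilon .$$

*Proof.* We verify the hypothesis of Proposition 1 with $M=\lfloor\epsilon N\rfloor$. We may assume that $\epsilon<1$.

**Step 1: constants.** Choose $0<a<b<\sqrt{2\log2}$ with $P(|\xi|>a)<\epsilon$. Let $f_0(t)=-|t|$ for $|t|<b$, and $f_0(t)=|t|$ otherwise. Then
$$Ef_0(\xi)=\sqrt{2/\pi}\,\bigl(2e^{-b^2/2}-1\bigr)>0 .$$
Hence there are smooth functions $f$ and $h$, constant outside a compact set, such that
$$f\le f_0,\qquad \bar f:=Ef(\xi)>0,\qquad h(t)\ge1_{\{|t|>a\}},\qquad \bar h:=Eh(\xi)<\epsilon .$$
Put $\delta=(\epsilon-\bar h)/3$. Let $D$ bound the absolute values of $f$, $h$ and their first two derivatives. Choose $c<1/2$ so that
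$$27D^2c<\delta^2\min\{1,\bar f^{\,2}\}. \tag{4.2}$$

**Step 2: normalizing the $z_n$.** Fix $\Omega$ and $L$ as in Proposition 1, and a cube $Q$ containing all values of $\theta$ that occur in $\overline\Omega$. The scores are bounded on $[-L,L]\times Q$, and (2.5) allows an error $\eta$. It therefore suffices to establish (2.5) after an arbitrarily small perturbation of the $z_n$. We may thus assume that any $p$ of them are linearly independent.

For such vectors there is a nonsingular matrix $U$ for which the unit vectors $Uz_n/\|Uz_n\|$ have second moment matrix $I/p$ (Tyler 1987, Forster 2002). Absorb $\|Uz_n\|$ into $\psi_n$. If (2.5) can be met for $U\Psi$ with every $\eta$, it can be met for $\Psi$ with every $\eta$, by using $U^\top u/\|U^\top u\|$. Hence we may assume that
$$\|z_n\|=1,\qquad \frac1N\sum_{n=1}^Nz_nz_n^\top=\frac1pI. \tag{4.3}$$
From now on, $0<\kappa<\min\{b,D^2/p\}$ is arbitrary.

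**Step 3: positions of the outliers.** Let $m_n(\theta)\pm c_n(\theta)$ be the maximum and minimum of $\psi_n(\cdot,\theta)$ on $[-L,L]$. These are continuous in $\theta$, but the points where they are attained may jump. We arrange that at most $q$ observations are affected by a jump at any one $\theta$.

Choose $\ell>0$ so that, on $[-L,L]\times Q$, every score changes by at most $\kappa$ when each coordinate of $\theta$ changes by at most $\ell$. Give observation $n$ the grid $\ell(\mathbb Z+n/N)$. Let $d_n(\theta)$ be the least distance from a coordinate of $\theta$ to this grid, with $d_n=\infty$ if $q=0$. Let $\omega_n:Q\to[0,1]$ be continuous, equal to one where $d_n\le\ell/(4N)$ and to zero where $d_n\ge\ell/(2N)$. A real number is at distance less than $\ell/(2N)$ from at most one of the grids. Thus at most $q$ of the numbers $\omega_n(\theta)$ are nonzero.

The set $\{\theta\in Q:d_n(\theta)\ge\ell/(4N)\}$ is a finite union of disjoint closed boxes with sides shorter than $\ell$. In each box pick a point $\theta'$. On that box, let $t_n^+$ and $t_n^-$ be constant, equal to a maximizer and a minimizer of $\psi_n(\cdot,\theta')$ on $[-L,L]$. Extend them to continuous functions $t_n^\pm:Q\to[-L,L]$ by Tietze's theorem. Then
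$$\pm\bigl(\psi_n(t_n^\pm(\theta),\theta)-m_n(\theta)\bigr)\ge c_n(\theta)-2\kappa\qquad\text{if }\omega_n(\theta)<1. \tag{4.4}$$

**Step 4: the direction.** Put $\hat c_n=c_n+\kappa$, and let $\tau(\theta)>0$ be the $\lceil2\delta N\rceil$-th largest of the $\hat c_n(\theta)$. The truncated weights $w_n=\min\{1,\hat c_n/(2\tau)\}$ are continuous, and
$$\#\{n:\hat c_n>\tau\}<2\delta N,\qquad \sum_nw_n\ge\delta N. \tag{4.5}$$
Define
$$F_1(\theta,u)=\frac1N\sum_nw_n(\theta)\bigl(f(z_n^\top u)-\bar f\bigr),\qquad F_2(u)=\frac1N\sum_n\bigl(h(z_n^\top u)-\bar h\bigr).$$
By (4.3), both have mean zero at $u=\gamma$, and
$$|F_j|\le2D,\qquad\|\nabla_uF_j\|\le D/\sqrt p,\qquad\|\nabla_u^2F_j\|\le D/p .$$
Thus $J=F_1^2+F_2^2$ satisfies $\|\nabla_u^2J\|\le12D^2/p$. The Gaussian Poincaré inequality gives $EJ(\theta,\gamma)\le2D^2/p$.

Put $\mu(\theta)=\sum_nm_n(\theta)z_n$ and
$$C=\mu\mu^\top+\sum_n\omega_nz_nz_n^\top .$$
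This matrix has rank at most $q+1$. Proposition 6, with $d=2q+2<p$, provides a continuous $u(\theta)$ with $u^\top Cu\le\kappa^2$ and
$$J(\theta,u(\theta))\le27D^2(q+1)/p .$$
Write $g_n=z_n^\top u(\theta)$. By (4.2), $|F_1|<\delta\bar f$ and $|F_2|<\delta$. Together with (4.5), this gives, for every $\theta\in Q$,
$$\sum_nw_nf(g_n)>0,\qquad \#\{n:|g_n|>a\}\le(\bar h+\delta)N. \tag{4.6}$$
The first inequality forces $|g_n|\ge b$ for some $n$, so $\|u\|\ge b$. The bound on $u^\top Cu$ gives
$$|\mu^\top u|\le\kappa,\qquad\text{and}\qquad \omega_n<1\ \text{ whenever }|g_n|>\kappa. \tag{4.7}$$

**Step 5: the contamination.** We alter the observations for which $|g_n|$ or $\hat c_n$ is large. With $[t]:=\min\{1,\max\{0,t\}\}$, put
$$\alpha_n=\Bigl[\frac{|g_n|}\kappa\Bigr]\max\Bigl\{\Bigl[\frac{|g_n|-a}{b-a}\Bigr],\Bigl[\frac{\hat c_n}\tau-1\Bigr]\Bigr\},$$
$$\bar r_n=(1-\alpha_n)(y_n-x_n^\top\beta)+\alpha_n\,t_n^{\pm}(\theta),$$
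where the sign is that of $g_n$. Since $\alpha_n=0$ where $g_n=0$, the map $\bar r$ is continuous, and its values lie in $[-L,L]^N$. By (4.5) and (4.6), at most $(\bar h+3\delta)N=\epsilon N$ of the $\alpha_n$ are nonzero. Hence $\bar r\in B(y-X\beta,M)$.

Let $\Delta_n=(\psi_n(\bar r_n,\theta)-m_n)g_n$. We always have $\Delta_n\ge-c_n|g_n|$ and $2\tau w_n=\min\{2\tau,\hat c_n\}$. There are three cases.

(a) $|g_n|\le\kappa$. Then $f(g_n)\le0$, so $\Delta_n\ge2\tau w_nf(g_n)-c_n\kappa$.

(b) $|g_n|>\kappa$, and either $|g_n|\ge b$ or $\hat c_n\ge2\tau$. Then $\alpha_n=1$, and (4.4) and (4.7) give
$$\Delta_n\ge(\hat c_n-3\kappa)|g_n|\ge2\tau w_nf(g_n)-3\kappa\|u\| .$$

(c) $\kappa<|g_n|<b$ and $\hat c_n<2\tau$. Then $\Delta_n\ge-\hat c_n|g_n|\ge2\tau w_nf(g_n)$.

Summing, and using (4.6) and (4.7), we obtain
$$u^\top\Psi(\bar r,\theta)=\mu^\top u+\sum_n\Delta_n\ge-\kappa\Bigl(1+\sum_nc_n+3N\|u\|\Bigr).$$
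Divide by $\|u\|\ge b$. The $c_n$ are bounded on $Q$ and do not depend on $\kappa$, so (2.5) holds once $\kappa$ is small enough. Since $\Omega$ was arbitrary, Proposition 1 completes the proof. □

**Corollary 8** (Sharpness). *As $p\to\infty$, each of the following tends to $\epsilon_0$:*

*(i) the supremum, over all $N>p$ and all designs, of the breakdown point of the $\ell_1$ estimator, with or without weights;*

*(ii) the supremum of $\epsilon^R$ over all $N>p$, all designs, all $y$, and all systems (2.1) with $q=1$ that are regular at $y$.*

*Proof.* The upper bound in (ii) is Theorem 7. The upper bound in (i) follows by applying Theorem 7 to (3.1) with $\sigma=1$.

For $\epsilon<\epsilon_0$ and sufficiently large $N/p$, a standard Gaussian design satisfies $\epsilon_1(\mathbf 1,X)>\epsilon$ with high probability (Dwork et al. 2007; Karmalkar and Price 2019, Theorem 1.2). This gives the lower bound in (i).

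For such a design and generic $y$, we have $\mathcal N(y,X)=p$. The proof of Corollary 4 gives $N\epsilon_1(X)\le N/3+2$, so the condition $2M<N-p$ of Theorem 3(ii) holds for large $N$. This gives the lower bound in (ii). □

Part (i) also has a geometric reading. Let a centrally symmetric polytope of dimension $N-p$ have vertices $\pm v_1,\dots,\pm v_N$, and let the columns of $X$ form a basis of the linear dependences among the $v_n$. The polytope is $k$-neighborly exactly when $k<N\epsilon_1(\mathbf 1,X)$ (McMullen and Shephard 1968, Linial and Novik 2006). Schneider (1975) constructed such polytopes with $k/N$ asymptotically at least $\epsilon_0$. Corollary 8 shows that his constant is best possible as $p\to\infty$.

Neither the restriction on $q$ nor regularity can be dropped from Theorem 7. Let $M$ be the largest integer with $2M<N-\mathcal N(X)$, and let $W(r)$ be the sum of the $N-M$ smallest $r_n^2$. Put
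$$T(y)=\frac{\int\beta\,e^{-W(y-X\beta)}\,d\beta}{\int e^{-W(y-X\beta)}\,d\beta}.$$
Any $N-2M$ rows of $X$ have rank $p$. Hence, uniformly over $\bar y\in B(y,M)$,
$$k_1\|\beta\|^2-k_2\le W(\bar y-X\beta)\le\|y-X\beta\|^2$$
with constants $k_1>0$ and $k_2$. Thus $T$ is continuous and regression equivariant, and it attains (1.1). Now consider two systems, each with the single root $(T(y),0)$.

- With $q=p$, take $\psi_n=x_n^\top\theta$, $z_n=x_n$ and $G=T(r)-\theta$. This system is affine and invertible in $(\beta,\theta)$, hence regular. The linear order of the restriction $q+1\le cp$ is therefore sharp.
- With $q=1$, take $\psi_n=0$ and $G=\|T(r)\|^2+\theta^2$. This system has degree zero. It is a global minimization written as an equation, which is the kind of system that Definition 2 excludes.

## 5. Conclusion

Within the regular systems (2.1) whose scores depend on standardized residuals, the combination of a unique root with a breakdown point near $1/2$ is confined, in large samples, to $p=1$. For large $p$, no choice of scores, instruments, design or $o(p)$ nuisance parameters makes all roots of a regular system withstand more than about 23.9% of outlying responses. A smoothed $\ell_1$ fit with the Cauchy scale equation already approaches this value on Gaussian designs. An estimator that solves such equations and is more robust must therefore choose among several roots, as the Cauchy estimator does by global minimization.

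Our argument does not show that the escaping roots are local minima of a criterion; they may be saddle points. Nor does it cover rank scores, or equations in which the direction $z_n$ changes with the residual or with the nuisance parameter. We leave these cases open.
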